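\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\bar{\varepsilon}}
\newcommand{\bh}{\bar{h}}
\newcommand{\CMD}{C_{\mathrm{MD}}}
\newcommand{\CML}{C_{\mathrm{ML}}}

\begin{document}

\title{On the Limits of Minimum-Distance Decoding\\ over the Gilbert-Elliott Channel\\ in the Rare-Transition Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver that selects the nearest codeword in Hamming distance ignores channel memory, and with random codes it performs as if the channel were interleaved.
This article asks whether that loss is due to the decoder or to the code.
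We consider the Gilbert-Elliott channel with crossover probabilities $\varepsilon_1<\varepsilon_2\le 1/2$ in the rare-transition regime, and codes that must be reliable whenever the bad state occupies at most a fraction $\theta$ of the block.
Let $\bh$ and $\be$ be the noise entropy and the crossover probability averaged over the states at that fraction.
For every $\delta\in(0,1]$, we construct linear codes for which minimum-distance decoding succeeds with redundancy $(1+\delta)\bh+K\be$ per symbol, where $K$ depends only on $\delta$.
This is within an absolute constant factor of the redundancy $\bh$ of maximum-likelihood decoding with state information, and the optimal factor tends to one uniformly as $\varepsilon_2\to0$.
For random codes the factor is unbounded.
A converse shows that the optimal factor can exceed $1.14$, and that random codes become asymptotically optimal for this decoder as $\varepsilon_1\to1/2$.
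The construction also applies to fixed Gilbert-Elliott channels with sufficiently slow transitions, whose mismatch capacity under the Hamming metric can therefore exceed the interleaved capacity.
Finally, for a single burst with no errors outside it, minimum-distance decoding asymptotically attains the Reiger bound.
All results are asymptotic in the block length, and the constant $K$ is large.
\end{abstract}

\section{Introduction}

Errors on wireless links tend to arrive in bursts, and delay constraints often confine a codeword to a few fades.
A receiver that tracks the channel can discount the symbols received during a fade.
A receiver that counts disagreements with each codeword cannot, because it treats all positions alike.
The second rule needs neither state information nor a channel model, so it is useful to know how much rate it must give up.

Hamidi-Sepehr, Chamberland and Pfister~\cite{HCP} study block codes in the \emph{rare-transition regime}, where the transition probabilities of a finite-state channel scale inversely with the block length.
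For the Gilbert-Elliott channel~\cite{Gilbert,Elliott}, they give exact failure probabilities of random codes under maximum-likelihood and minimum-distance decoding, and they observe a gap between the two rules.
For long random codes, the minimum-distance decoder responds only to the total number of errors.
It therefore supports the rate of a memoryless channel with the same average crossover probability.
It is tempting to attribute this gap to the decoder.
We ask whether a different code can close it while the decoder stays the same.

This is a question about mismatch capacity~\cite{CN,Survey}.
Independent random codewords are known to be suboptimal for some metrics.
In particular, Lapidoth~\cite{Lapidoth} showed that product codes recover the capacity of parallel binary symmetric channels under the Hamming metric.
That construction requires the encoder to know which positions are noisy, which it does not know here.
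For channels with memory, Azar and Alajaji~\cite{Azar} give conditions under which the two decision rules coincide.
Han and Guill\'en i F\`abregas~\cite{Han} improve the random-coding rates of a Gaussian Gilbert-Elliott channel by adding memory to the metric.
In sparse recovery, Indyk and Razenshteyn~\cite{IR} remove a logarithmic factor for long bursts, using a recovery algorithm that searches over burst patterns.
We are not aware of an earlier achievable rate above the interleaved capacity for minimum-distance decoding over a Gilbert-Elliott channel with positively correlated states.

Our main result shows that, when the crossover probabilities are small, almost all of the excess redundancy is due to the code.
Consider codes that must be reliable whenever the bad state occupies at most a prescribed fraction of a long block.
With suitable linear codes, minimum-distance decoding needs at most $1+\delta$ times the redundancy of maximum-likelihood decoding with state information, plus $K(\delta)$ bits per channel error.
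Neither terminal knows where the fades are.
The codes are designed so that, for a typical placement of the fades, no codeword concentrates its weight in them.
The basic component is a system of parity checks related to the induced-matching graphs of Ruzsa and Szemer\'edi~\cite{RS,FHS}.
It is combined with a hashing layer that brings the leading coefficient down to $1+\delta$.

We also prove a converse, using the auxiliary-receiver method of~\cite{KG,SB}.
It shows that the additive term cannot be dropped.
It also shows that, when both crossover probabilities approach $1/2$, no code asymptotically improves on the random ensemble.
Thus the best performance of the decoder is determined to first order at both ends of the noise range.
We then treat channels with fixed, slow transitions, and we close with an explicit construction for a single burst.

\section{Modeling and Benchmarks}

Logarithms are binary and $h$ is the binary entropy function.
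We identify a binary vector with its support and write $|\cdot|$ for its weight.

Let $\mathcal X(t)$ be a stationary continuous-time Markov chain on $\{1,2\}$ with jump rates $\mu,\xi>0$.
As in~\cite{HCP}, position $\ell\in\{0,\dots,N-1\}$ of a codeword sees the state $S_\ell=\mathcal X(\ell/N)$.
Given the states, errors occur independently, with probability $\varepsilon_{S_\ell}$ at position $\ell$, where
\[
0\le\varepsilon_1<\varepsilon_2\le 1/2 .
\]
Let $\eta$ be the time that $\mathcal X$ spends in state~2 during $[0,1]$.
The chain makes finitely many jumps in this interval, so the fraction of positions in state~2 converges to $\eta$ almost surely.

\begin{assumption}
Messages are equiprobable.
The encoder has neither state information nor feedback.
Unless otherwise stated, the receiver selects the codeword nearest to the received word in Hamming distance, and ties count as failures.
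\end{assumption}

For a linear code, decoding succeeds on the error set $E$ if and only if
\begin{equation}\label{eq:crit}
|c\cap E|<|c|/2\qquad\text{for every nonzero codeword } c .
\end{equation}
This condition is inherited by subsets of $E$.

\begin{definition}
Let $\theta\in(0,1)$.
A rate $R$ is \emph{achievable at level $\theta$} if there are codes, of rate at least $R$ for all large $N$, such that $\Pr(\text{failure},\ \eta\le\theta)\to0$.
The supremum of these rates is $\CMD(\theta)$.
We write $\CML(\theta)$ for the same quantity under maximum-likelihood decoding with the states known at the receiver.
\end{definition}

Such codes have limiting failure probability at most $\Pr(\eta>\theta)$, which can be computed from the occupation-time densities in~\cite{HCP}.
Put $\theta_1=1-\theta$ and $\theta_2=\theta$, and define
\[
\bh=\theta_1h(\varepsilon_1)+\theta_2h(\varepsilon_2),\qquad
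\be=\theta_1\varepsilon_1+\theta_2\varepsilon_2 .
\]
The standard benchmarks are
\begin{equation}\label{eq:bench}
1-h(\be)\le \CMD(\theta)\le \CML(\theta)=1-\bh .
\end{equation}
The lower bounds on both capacities follow from uniform random coding.
The upper bound on $\CML$ follows from Fano's inequality, applied to trajectories with $\eta$ just below $\theta$.
The uniform ensemble cannot exceed $1-h(\be)$ under minimum-distance decoding, because at such trajectories it faces about $\be N$ errors.

The two redundancies in~\eqref{eq:bench} can be far apart.
If $\varepsilon_1=0$, then $h(\be)/\bh\to\infty$ as $\theta\to0$ for every fixed $\varepsilon_2$.
If instead $\varepsilon_1=0$ and $\theta=\varepsilon_2^{\,s}$ with $s>0$, the ratio tends to $1+s$ as $\varepsilon_2\to0$.

\section{Codes That Spread Their Weight}

Criterion~\eqref{eq:crit} asks that no codeword put half of its weight on the errors.
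We first prevent a codeword from concentrating on one segment.
The number of checks in the next lemma does not depend on the number of segments.
The grid is modeled on the hypercube construction of induced matchings described in~\cite[Prop.~3.1]{FHS}.

\begin{lemma}\label{lem:grid}
Let $d\ge2$ and $g\ge1$, and let $m$ be a multiple of $d^{g-1}$.
There are $d^2m$ parity checks on $g$ segments of $m$ bits such that every solution $x=(x_1,\dots,x_g)$ satisfies $|x_j|\le|x|/(d+1)$ for all $j$.
\end{lemma}
\begin{IEEEproof}
By taking parallel copies, we may assume $m=d^{g-1}$.
Index the bits of segment $i$ by the lines of the grid $\mathbb Z_d^g$ parallel to the $i$th axis.
Index the $d^{g+1}=d^2m$ checks by pairs $(k,v)\in\mathbb Z_d\times\mathbb Z_d^g$.
A bit of segment $i$ takes part in the $d$ checks $(v_i,v)$, where $v$ ranges over its line.

Fix $j$ and consider the checks $(k,v)$ with $v_j=k$.
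Each contains exactly one bit of segment $j$, and every bit of segment $j$ lies in $d$ of them.
A bit of segment $i\ne j$ lies in exactly one of them, because $v_j$ is constant along its line while $v_i$ takes each value once.
Hence $d|x_j|$ of these checks contain a one from segment $j$.
Each of them needs a one from another segment, and no such one can serve twice.
Therefore $d|x_j|\le|x|-|x_j|$.
\end{IEEEproof}

To handle many segments at once, we place each segment in two random groups, as in cuckoo hashing~\cite{PR}.
For a set $B$ of segments, $x_B$ denotes the restriction of $x$ to $B$.

\begin{lemma}\label{lem:spread}
For every $\gamma\in(0,1)$ there is $\Gamma\ge1$ with the following property.
Let $\theta\in(0,1)$, let $m\ge m_0(\theta,\gamma)$, and let $L$ be large.
There is a random linear code on $L$ segments of $m$ bits, defined by at most $\Gamma\theta mL$ checks, such that for each fixed set $B$ of at most $\theta L+1$ segments,
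\[
\Pr\big(|x_B|\le\gamma|x|\ \text{ for all codewords }x\big)\to1
\]
as $L\to\infty$, uniformly in $B$.
\end{lemma}
\begin{IEEEproof}
Put $d=\lceil2/\gamma\rceil$ and $\Gamma=44d^2$.
If $\theta>1/5$, use the zero code.
Otherwise let $g=\lfloor1/(5\theta)\rfloor$, $V=\lceil L/g\rceil$ and $m_0=d^{g-1}$.
For large $L$ we have $4|B|\le V\le11\theta L$.
Pad with zeros so that there are $Vg$ segments, whose common length is a multiple of $m_0$ and is at most $2m$.
Choose two independent uniform partitions of the segments into $V$ labeled groups of size $g$.
Impose Lemma~\ref{lem:grid} on each of the $2V$ groups.
This takes at most $4Vd^2m\le\Gamma\theta mL$ checks.

We claim that, with probability tending to one, each segment of $B$ can be assigned one of its two groups so that no group is used twice.
By Hall's theorem, this fails only if some $k$ segments of $B$ have all their groups in a family of $k-1$ groups.
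If the family contains $j_1$ and $j_2$ groups from the two partitions, this event has probability at most $(j_1j_2/V^2)^k\le(k/2V)^{2k}$.
The union bound gives
\[
\sum_{k\ge1}\binom{|B|}{k}\binom{2V}{k-1}\Big(\frac{k}{2V}\Big)^{2k}
\le\sum_{k\ge1}\frac{k}{2V}\Big(\frac{e^2|B|}{2V}\Big)^k
\le\frac1{2V}\sum_{k\ge1}k\Big(\frac{e^2}{8}\Big)^k ,
\]
which tends to zero.
When the assignment exists, apply Lemma~\ref{lem:grid} to each segment of $B$ in its assigned group.
The weights of all the groups add up to $2|x|$, so $|x_B|\le2|x|/(d+1)\le\gamma|x|$.
\end{IEEEproof}

We call this a \emph{$(\theta,\gamma)$-spreading code}.
Its redundancy is linear in $\theta$, with no factor $\log(1/\theta)$.

We also need two facts about sparse random matrices.
The first is the usual expansion property~\cite{SS}.
The second is a robust form of erasure decoding near capacity, proved by a counting argument in the style of~\cite{Calkin}.
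Both proofs are in the appendix.

\begin{lemma}\label{lem:exp}
Let $1\le k\le n$ and $D=4\lceil\log(6n/k)\rceil$.
There is a binary $32Dk\times n$ matrix $A$, with columns of weight at most $D$, such that $|Ax|\ge D|x|/2$ whenever $|x|\le k$.
\end{lemma}

\begin{lemma}\label{lem:erase}
For every $\delta>0$ there is $\Lambda$ with the following property.
For any $k$ and any number of columns, there is a random binary matrix $G$ with $\lceil(1+\delta)k\rceil$ rows such that, for each fixed set $U$ of at most $k$ columns, the statement below holds with probability tending to one as $k\to\infty$, uniformly in $U$ and in the number of columns.
Every array $\sigma=(\sigma_j)$ of symbols in $\F^t$, $t\ge0$, with $G\sigma=0$ satisfies
\[
\#\{j\in U:\sigma_j\ne0\}\le\Lambda\,\#\{j\notin U:\sigma_j\ne0\}.
\]
\end{lemma}

The constraint $G\sigma=0$ amounts to $t\lceil(1+\delta)k\rceil$ binary checks.

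\section{Achievable Rates in the Rare-Transition Regime}

We cut the block into cells that rarely contain two errors.
Spreading codes will force any codeword that violates~\eqref{eq:crit} to consist almost entirely of pairs, each of which moves an error within its cell.
Such moves are detected by checks on the addresses of the ones within the cells.
An address takes about $\log(1/\varepsilon_i)$ bits in state~$i$, and this accounts for the entropy term.

\begin{proposition}\label{prop:main}
For every $\delta\in(0,1]$ there is $K=K(\delta)$ with the following property.
For all $0\le\varepsilon_1<\varepsilon_2\le1/2$ and $\theta\in(0,1)$, there are $\zeta>0$ and an ensemble of linear codes with at most $\big((1+\delta)\bh+K\be\big)N$ checks for large $N$, whose average failure probability tends to zero.
The convergence is uniform over state sequences with at most $(\theta+\zeta)N$ visits to state~2 and at most $\zeta N$ changes of state.
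\end{proposition}

\begin{IEEEproof}
We first assume $\varepsilon_1>0$.

\emph{Parameters.}
Take $\Lambda$ from Lemma~\ref{lem:erase} with $\delta/2$ in place of $\delta$.
Put
\[
\gamma=\frac1{73(1+\Lambda)^2},\qquad M=\frac{768\,\Gamma}{\gamma\delta},\qquad K=3+2\Gamma M+\log(6M),
\]
where $\Gamma$ is given by Lemma~\ref{lem:spread} for this $\gamma$.
These constants depend only on $\delta$.
For $i=1,2$, let $t_i=\max\{0,\lfloor\log(1/(M\varepsilon_i))\rfloor\}$.
Then $t_1\ge t_2$ and
\begin{equation}\label{eq:t}
2^{-t_i}\le2M\varepsilon_i,\qquad (2^{t_i}-1)\varepsilon_i\le1/M,\qquad t_i\varepsilon_i\le\varepsilon_i\log(1/\varepsilon_i)\le h(\varepsilon_i).
\end{equation}
An \emph{$i$-cell} is a set of $2^{t_i}$ consecutive positions starting at a multiple of $2^{t_i}$.
Every 2-cell lies in a 1-cell.

Choose $\nu\in(0,\gamma/10)$ with $h(5\nu/\gamma)<\be$.
Let $n$ be a multiple of $2^{t_1}$, and put $k_i=\lceil2n\varepsilon_i/(\gamma M)\rceil$.
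We take $n$ so large that
\[
\sqrt{n2^{t_1}}\le\nu n,\qquad k_i\le3n\varepsilon_i/(\gamma M)\le n,
\]
and that the segment lengths in (b) and (c) below exceed the thresholds $m_0$ of Lemma~\ref{lem:spread}.
The number $n$ stays fixed as $N\to\infty$.
Set $\zeta=\nu/n$.
Cut the block into $L=\lfloor N/n\rfloor$ segments of length $n$, and require the remaining bits to be zero.

\emph{The code.}
A word $c=(c_1,\dots,c_L)$, written segment by segment, is a codeword if it passes four families of linear checks.
All random choices are independent.

(a) The word lies in a linear code of minimum distance at least $5\nu N/\gamma$.
By the Varshamov bound, $\be N$ checks suffice for large $N$.

(b) For $i=1,2$, the parities of $c$ over the $i$-cells form $L$ segments of $n2^{-t_i}$ bits.
This vector lies in a $(\theta_i,\gamma)$-spreading code.
By~\eqref{eq:t}, these checks number at most $2\Gamma M\be N$ in total.

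(c) For $i=1,2$, let $A_i$ and $D_i$ be given by Lemma~\ref{lem:exp} for $k_i$ and $n$.
The vector $(A_ic_1,\dots,A_ic_L)$ lies in a $(\theta_i,\gamma)$-spreading code.
Since $D_i\le4\log(12n/k_i)\le4\log(6M/\varepsilon_i)$, these checks number at most
\[
\sum_i\Gamma\theta_i\,32D_ik_iL
\le\frac{384\Gamma}{\gamma M}N\sum_i\theta_i\varepsilon_i\log\frac{6M}{\varepsilon_i}
\le\frac\delta2\big(\bh+\be\log(6M)\big)N .
\]

(d) Write each position in binary.
Call digits $0,\dots,t_2-1$ its \emph{low address} and digits $t_2,\dots,t_1-1$ its \emph{high address}.
The symbol of a 1-cell is the sum in $\F^{t_1-t_2}$ of the high addresses of the ones of $c$ in that cell.
The symbol of a 2-cell is the sum in $\F^{t_2}$ of their low addresses.
Impose the checks of Lemma~\ref{lem:erase}, with parameter $\delta/2$, on each of the two arrays of symbols.
Use $k=\lceil\theta_1\varepsilon_1N+N^{2/3}\rceil$ for the 1-cells and $k=\lceil\be N+N^{2/3}\rceil$ for the 2-cells.
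Because
\[
(t_1-t_2)\theta_1\varepsilon_1+t_2\be=t_1\theta_1\varepsilon_1+t_2\theta_2\varepsilon_2\le\bh ,
\]
these checks number at most $(1+\delta/2)\bh N+o(N)$.

Altogether there are at most $\big((1+\delta)\bh+(K-1)\be\big)N$ checks for large $N$.

\emph{The error pattern.}
Fix a state sequence as in the statement.
At most $\zeta N$ segments contain a change of state, and at most $(\theta+\zeta)N/n$ lie entirely in state~2.
We can therefore choose a set $B_2$ of exactly $\lceil\theta L\rceil$ segments such that at most $2\zeta N+1$ other segments meet state~2.
Call the positions in those other segments \emph{exceptional}.
There are at most $3\nu N$ of them for large $N$.
Let $B_1$ be the complement of $B_2$.

Let $E'$ contain each position of a segment in $B_i$ independently with probability $\varepsilon_i$.
Couple it with the true error set $E$ so that, within the $L$ segments, every element of $E\setminus E'$ is exceptional.
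From now on, an \emph{error} is an element of $E'$.
An error in a segment of $B_i$ has \emph{type} $i$, and its \emph{own cell} is the $i$-cell containing it.
It is \emph{isolated} if its own cell contains no other error, and \emph{crowded} otherwise.
The own cells of isolated errors are pairwise disjoint.

Let $X$ be the number of crowded errors in a segment of $B_i$.
By~\eqref{eq:t}, $\E X\le n\varepsilon_i/M\le\gamma k_i$.
Moreover, $X$ is a sum of $n2^{-t_i}$ independent terms in $[0,2^{t_i}]$.
Hence $\E(X-\gamma k_i)^+\le\sqrt{\operatorname{Var}X}\le\nu n$.
In each segment $j\in B_i$, keep a set $F_j$ of $\min\{X,\lfloor\gamma k_i\rfloor\}$ crowded errors, and declare the other crowded errors exceptional.
Their expected number is at most $\nu n+1$ per segment.
Enlarging $n$ if necessary so that $\nu n>2$, the law of large numbers over segments shows that there are at most $5\nu N$ exceptional positions in all, with probability tending to one.

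Let $U_1$ be the set of 1-cells that contain an error of type~1.
Let $U_2$ be the set of 2-cells that contain an error of either type.
By Chebyshev's inequality, $|U_1|$ and $|U_2|$ are at most the values of $k$ in~(d), with probability tending to one.
The sets $B_i$ and $U_i$ are independent of the code.
Thus, with probability tending to one, Lemma~\ref{lem:spread} applies to $B_i$ in (b) and (c), and Lemma~\ref{lem:erase} applies to $U_i$ in~(d).
All of these estimates are uniform in the state sequence.
We now assume that these events occur and verify~\eqref{eq:crit}.

\emph{A competing codeword consists mostly of pairs.}
Suppose that a codeword $c$ has weight $w>0$ and $|c\cap E|\ge w/2$.
By~(a), at most $5\nu N\le\gamma w$ of its ones are exceptional.

For $j\in B_i$, we have
\[
|c_j\cap F_j|\le\gamma|c_j|+\frac2{D_i}|A_ic_j| .
\]
Indeed, the first term suffices if $|c_j|>k_i$, and the second suffices otherwise by Lemma~\ref{lem:exp}.
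By~(c),
\[
\sum_{j\in B_i}|A_ic_j|\le\gamma\sum_{j=1}^L|A_ic_j|\le\gamma D_iw .
\]
So at most $3\gamma w$ ones of $c$ are non-exceptional crowded errors of type $i$.

The codeword $c$ has odd parity on at most $w$ of the $i$-cells.
By~(b), at most $\gamma w$ of these cells lie in $B_i$.
So at most $\gamma w$ isolated errors of type $i$ have odd parity on their own cell.

Summing over both types, at least $(1/2-9\gamma)w$ ones of $c$ are isolated errors whose own cell contains an even number of ones of $c$.
Let $P$ of these cells contain exactly two ones, which we call a \emph{pair}.
The others contain at least four, so $2P+4\big((1/2-9\gamma)w-P\big)\le w$.
The number $w_0=w-2P$ of \emph{unpaired} ones therefore satisfies
\begin{equation}\label{eq:w0}
w_0\le36\gamma w .
\end{equation}

\emph{The address checks exclude this.}
Call a pair \emph{short} if it lies in one 2-cell, and \emph{long} otherwise.
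Let there be $P_1$ long pairs and $P_2$ short pairs.

A long pair comes from an error of type~1.
It is the whole intersection of $c$ with a cell of $U_1$, and its two high addresses differ.
So at least $P_1$ cells of $U_1$ have a nonzero symbol.
A 1-cell outside $U_1$ meets no long pair, and a short pair contributes zero to its symbol.
That symbol can be nonzero only if the cell contains an unpaired one.
Lemma~\ref{lem:erase} gives $P_1\le\Lambda w_0$.

A short pair is the whole intersection of $c$ with a cell of $U_2$, and its two low addresses differ.
A 2-cell outside $U_2$ contains no error and meets no short pair.
Its symbol can be nonzero only if it contains an unpaired one or the member of a long pair that is not an error.
Lemma~\ref{lem:erase} gives $P_2\le\Lambda(w_0+P_1)$.

Together with~\eqref{eq:w0}, these bounds yield
\[
w=w_0+2P_1+2P_2\le2(1+\Lambda)^2w_0\le\tfrac{72}{73}\,w ,
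\]
a contradiction.
Hence~\eqref{eq:crit} holds.

Finally, if $\varepsilon_1=0$, use the ensemble designed for a small positive $\varepsilon_1$.
This only enlarges the error set.
By continuity, the spare term $\be N$ pays for the additional checks.
\end{IEEEproof}

\begin{theorem}\label{thm:ach}
Let $\delta\in(0,1]$.
For all $0\le\varepsilon_1<\varepsilon_2\le1/2$, $\theta\in(0,1)$ and $\mu,\xi>0$,
\begin{equation}\label{eq:ach}
\CMD(\theta)\ge1-(1+\delta)\bh-K(\delta)\be ,
\end{equation}
and linear codes suffice.
\end{theorem}
\begin{IEEEproof}
Almost every trajectory with $\eta\le\theta$ meets the conditions of Proposition~\ref{prop:main} for all large $N$.
By bounded convergence, the ensemble average of $\Pr(\text{failure},\ \eta\le\theta)$ tends to zero.
For each $N$, select a code that is no worse than the average.
\end{IEEEproof}

\begin{corollary}\label{cor:ratio}
The redundancy ratio $(1-\CMD(\theta))/(1-\CML(\theta))$ is bounded by an absolute constant.
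It tends to one as $\varepsilon_2\to0$, uniformly in $\varepsilon_1<\varepsilon_2$ and $\theta\in(0,1)$.
\end{corollary}
\begin{IEEEproof}
We have $\bh\ge\be\log(1/\varepsilon_2)$ and $\log(1/\varepsilon_2)\ge1$.
By~\eqref{eq:bench} and~\eqref{eq:ach}, the ratio lies between $1$ and $1+\delta+K(\delta)/\log(1/\varepsilon_2)$ for every $\delta\in(0,1]$.
\end{IEEEproof}

\section{Upper Bounds}

We now bound the performance of arbitrary codes, linear or not.
Following the method of~\cite{KG,SB}, we introduce an auxiliary receiver that cannot decode and use it to produce a competing codeword.
The auxiliary noise is chosen independent of the states, so the competitor is also independent of them.

\begin{lemma}\label{lem:conv}
Let $(S_\ell)$ be any random state sequence independent of the message, and let $\kappa>0$.
For each position $\ell$, let $q_\ell\in[0,1/2]$ be such that either $q_\ell=0$ or
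\[
b_\ell:=\frac{\E(\varepsilon_{S_\ell}-q_\ell)^+}{1-q_\ell}-\frac{\E(q_\ell-\varepsilon_{S_\ell})^+}{q_\ell}\ge\kappa .
\]
If a code has rate at least $1-\frac1N\sum_\ell h(q_\ell)+\omega$ with $\omega\in(0,1]$, then its failure probability is at least $\kappa\,h^{-1}(\omega)$, where $h^{-1}$ takes values in $[0,1/2]$.
\end{lemma}
\begin{IEEEproof}
Let $X$ be the transmitted codeword.
Let the variables $\Xi_\ell$ be uniform on $[0,1]$ and independent of each other, of $X$ and of the states.
Define $Y_\ell=X_\ell+\mathbf 1\{\Xi_\ell<\varepsilon_{S_\ell}\}$ and $Z_\ell=X_\ell+\mathbf 1\{\Xi_\ell<q_\ell\}$, modulo two.
Then $Y$ is the channel output.
Using fresh randomness, draw a codeword $X'$ from the conditional law of $X$ given $Z$.

Put $d_\ell=\Pr(X'_\ell\ne X_\ell)$ and $\bar d=\frac1N\sum_\ell d_\ell$.
Note that $d_\ell=0$ when $q_\ell=0$.
Since $I(X;Z)\le\sum_\ell(1-h(q_\ell))$,
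\[
N\omega\le H(X|Z)=H(X|Z,X')\le H(X+X')\le Nh(\bar d).
\]
Thus $\bar d\ge h^{-1}(\omega)$.

Consider
\[
\Delta=|X'+Y|-|X+Y|=\sum_\ell\mathbf 1\{X'_\ell\ne X_\ell\}\big(1-2\cdot\mathbf 1\{Y_\ell\ne X_\ell\}\big).
\]
When $X'_\ell\ne X_\ell$, exactly one of the two differs from $Z_\ell$.
As $X$ and $X'$ are exchangeable given $Z$, each alternative has probability $d_\ell/2$.
Given $(X,Z,X')$, the state $S_\ell$ keeps its prior law and is independent of $\Xi_\ell$.
The latter is uniform on $[0,q_\ell)$ if $Z_\ell\ne X_\ell$, and on $[q_\ell,1]$ otherwise.
For $q_\ell>0$, the conditional probability that $Y_\ell\ne X_\ell$ is therefore
\[
1-\frac{\E(q_\ell-\varepsilon_{S_\ell})^+}{q_\ell}
\qquad\text{or}\qquad
\frac{\E(\varepsilon_{S_\ell}-q_\ell)^+}{1-q_\ell},
\]
respectively.
It follows that $\E\Delta=-\sum_{\ell:q_\ell>0}d_\ell b_\ell\le-\kappa N\bar d$.
Since $\Delta\ge-N$, we obtain $\Pr(\Delta<0)\ge\kappa\bar d$.
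On this event, the codeword $X'$ is strictly closer to $Y$ than $X$ is.
\end{IEEEproof}

\begin{theorem}\label{thm:conv}
Let $0<\theta<\tau\le1$ and $q\in(\varepsilon_1,\varepsilon_2)$ satisfy
\begin{equation}\label{eq:cond}
\theta\,\frac{\varepsilon_2-q}{1-q}\ge(\tau-\theta)\,\frac{q-\varepsilon_1}{q}.
\end{equation}
Then $\CMD(\theta)\le1-\tau h(q)-(1-\tau)h(\varepsilon_1)$.
\end{theorem}
\begin{IEEEproof}
Decreasing $q$ makes~\eqref{eq:cond} strict, so by continuity we may assume that it is strict.
Fix a small $\nu>0$.
We construct another law for the trajectory.
View $[0,\tau)$ as a circle and choose an arc of length $\theta$ with a uniform starting point.
It forms one or two intervals in $[0,\tau)$.
From each end of each interval, trim an independent amount that is uniform on $(0,\nu)$, discarding any interval that vanishes.
Let the state be 2 on what remains and 1 elsewhere.

This trajectory starts in state~1, has at most four jumps, and satisfies $\eta\le\theta$.
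Given the number of jumps, the jump times have a joint density.
Under the Markov law, the corresponding densities are strictly positive.
The new law is therefore absolutely continuous with respect to the Markov law restricted to $\{\eta\le\theta\}$.
If a rate is achievable at level $\theta$, the conditional failure probability given the trajectory tends to zero in measure on this event.
It then also tends to zero in mean under the new law.

Under the new law, each time in $[\nu,\tau-\nu]$ is in state~2 with probability at least $(\theta-2\nu)/\tau$.
Take $q_\ell=q$ when $\ell/N$ lies in this interval.
For small $\nu$, the strict form of~\eqref{eq:cond} bounds $b_\ell$ below by a positive constant.
At the other positions take $q_\ell=(1-\nu)\varepsilon_1$.
There, either $q_\ell=0$ or $b_\ell\ge\nu\varepsilon_1>0$.
Lemma~\ref{lem:conv} now excludes every rate above
\[
1-(\tau-2\nu)h(q)-(1-\tau+2\nu)h\big((1-\nu)\varepsilon_1\big).
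\]
Let $\nu\to0$.
\end{IEEEproof}

\begin{corollary}\label{cor:conv}
(i) If $\varepsilon_1=0$, $\varepsilon_2=1/2$ and $\theta\le4/5$, then
\[
1-\CMD(\theta)\ge\tfrac54h(\tfrac13)\,\theta>1.147\,\big(1-\CML(\theta)\big).
\]
(ii) As $\varepsilon_1\to1/2$, the ratio $\CMD(\theta)/(1-h(\be))$ tends to one, uniformly in $\varepsilon_2\in(\varepsilon_1,1/2]$ and $\theta\in(0,1)$.
\end{corollary}
\begin{IEEEproof}
For (i), take $q=1/3$ and $\tau=5\theta/4$, and note that $\bh=\theta$.

For (ii), take $\tau=1$ and let $q\in(\varepsilon_1,\varepsilon_2)$ give equality in~\eqref{eq:cond}.
Then $q$ is the average of $\varepsilon_1$ and $\varepsilon_2$ with weights proportional to $(1-\theta)(1-q)$ and $\theta q$.
These weights add up to at least $q$, so
\[
\frac12-q\le\frac{1-q}{q}\Big(\frac12-\be\Big)\le\frac{1-\varepsilon_1}{\varepsilon_1}\Big(\frac12-\be\Big).
\]
Combine $1-h(\be)\le\CMD(\theta)\le1-h(q)$ with $1-h(1/2-x)\sim2x^2/\ln2$ as $x\to0$.
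\end{IEEEproof}

Part (i) shows that the term $K(\delta)\be$ in~\eqref{eq:ach} cannot be omitted for small $\delta$.
In part (ii), the decoder can lose a constant fraction of the rate.
For example, when $\varepsilon_2=1/2$, the ratio $\CMD(\theta)/\CML(\theta)$ tends to $1-\theta$ as $\varepsilon_1\to1/2$.

\begin{remark}
Theorem~\ref{thm:conv} concerns codes that are reliable on $\{\eta\le\theta\}$.
It does not bound the rate of codes designed for a different set of trajectories with the same probability.
\end{remark}

\section{Fixed Transition Probabilities}

Proposition~\ref{prop:main} tolerates a number of transitions that is linear in $N$.
It therefore also applies to the ordinary stationary Gilbert-Elliott channel.
Let that channel move from state~1 to state~2 with probability $\alpha$ and back with probability $\beta$, where $\alpha,\beta\in(0,1)$.
Put $\theta=\alpha/(\alpha+\beta)$.
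Let $\CMD^{\alpha,\beta}$ be the supremum of the rates at which the failure probability of minimum-distance decoding can be made to vanish.

\begin{corollary}
Given $\delta$, $\varepsilon_1$, $\varepsilon_2$ and $\theta$, the lower bound~\eqref{eq:ach} holds for $\CMD^{\alpha,\beta}$ whenever $\alpha+\beta$ is sufficiently small.
For all $\alpha$ and $\beta$, we have $\CMD^{\alpha,\beta}\le1-h(q)$ whenever $q\in(\varepsilon_1,\varepsilon_2)$ satisfies~\eqref{eq:cond} with $\tau=1$.
\end{corollary}
\begin{IEEEproof}
By the ergodic theorem, the fraction of visits to state~2 tends to $\theta$.
The frequency of state changes tends to $2\alpha\beta/(\alpha+\beta)\le\alpha+\beta$.
So Proposition~\ref{prop:main} applies when $\alpha+\beta<\zeta$.
For the upper bound, apply Lemma~\ref{lem:conv} with every $q_\ell$ equal to a number slightly below $q$.
\end{IEEEproof}

Fix any $\varepsilon_2$, and choose in turn $\theta$, $\varepsilon_1$ and $\alpha+\beta$ small enough.
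The mismatch capacity then strictly exceeds the interleaved capacity $1-h(\be)$.
Indeed, the ratio $(1-\CMD^{\alpha,\beta})/h(\be)$ can be made arbitrarily small.

\section{A Single Burst}

When fades are infrequent and $\varepsilon_1=0$, the errors in a block are usually confined to one interval.
For this case there is an explicit construction with an optimal constant.
It breaks ties by strict convexity, a device that goes back to Behrend~\cite{Behrend}.

\begin{theorem}\label{thm:burst}
Let $\theta\in(0,1/2)$ and $R<1-2\theta$.
For all large $N$, there is a linear code of rate at least $R$ for which minimum-distance decoding corrects every error pattern confined to $\lfloor\theta N\rfloor$ consecutive positions.
If $R>1-2\theta$ and $N$ is large, no code and no decoder can do so.
\end{theorem}
\begin{IEEEproof}
The second statement is the Reiger bound~\cite{Reiger}.
At such a rate, two codewords agree outside the first $2\lfloor\theta N\rfloor$ positions, and one burst applied to each makes them equal.

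For the first statement, fix $L$ such that $b=\lceil\theta L\rceil+1$ satisfies $2b/L<1-R$.
Let $m=\lceil\sqrt{N/L}\,\rceil$.
Pad the word with zeros and cut it into $L$ segments of $m^2$ bits.
Index the bits of segment $j$ by $(j,u)$ with $u\in\{1,\dots,m\}^2$.
Divide the segments into $b$ classes according to $j$ modulo $b$.
A burst meets at most one segment of each class.

Within each class, impose an even parity on the bits that share a value of $u$.
Also impose an even parity on the bits that share a value of $u+(j,j^2)$.
There are at most $b\big(m^2+(m+L)(m+L^2)\big)=(2b/L+o(1))N$ checks.

Consider a class on which a codeword is nonzero, and a segment $j$ in that class.
Let $T$ be the set of ones in segment $j$, and $T'$ the set of ones in the rest of the class.
We claim that $|T|<|T'|$.
The elements of $T$ have distinct values of $u$, and the first family of checks gives each of them a partner in $T'$.
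So $|T|\le|T'|$.
Suppose that equality holds.
Then $T$ and $T'$ have the same multiset of values of $u$.
By the second family of checks, they also have the same multiset of values of $u+(i,i^2)$, where $i$ is the segment index.
Summing and subtracting gives
\[
\sum_{(i,u)\in T'}(i,i^2)=|T'|\,(j,j^2),
\qquad\text{and hence}\qquad
\sum_{(i,u)\in T'}(i-j)^2=0 .
\]
This is impossible, because $T'$ is nonempty and avoids segment $j$.
The claim follows, and adding it over the classes gives~\eqref{eq:crit}.
\end{IEEEproof}

\section{Numerical Examples}

Take $\varepsilon_1=0$, $\varepsilon_2=1/2$ and rate $0.9$, and let $N\to\infty$.
Maximum-likelihood decoding with state information succeeds when $\eta<0.1$.
Random codes under minimum-distance decoding fail once $h(\eta/2)>0.1$, which already happens at $\eta=0.026$.
With the same decoder, the codes of Theorem~\ref{thm:burst} correct a single fade of any prescribed maximum length below $0.05$.

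In contrast, the constant in Theorem~\ref{thm:ach} has not been optimized.
That bound improves on random coding only when $\theta$ is extremely small, and it requires very long segments.
For the parameters $\varepsilon_1=0.01$, $\varepsilon_2=0.1$ and $\theta=0.4$ used in~\cite{HCP}, we have no improvement over the range $0.731\le\CMD\le0.764$ given by~\eqref{eq:bench}, to three decimals.

\section{Conclusion}

A decoder that ignores channel memory can still benefit from it through the code.
On the Gilbert-Elliott channel with rare transitions, for codes that must tolerate a prescribed time in the bad state, minimum-distance decoding needs at most a constant multiple of the optimal redundancy.
The optimal multiple tends to one as both crossover probabilities vanish.
As both approach $1/2$, the same decoder asymptotically gains nothing over interleaving.

The value of $\CMD(\theta)$ between these extremes remains open.
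For $\varepsilon_1=0$, $\varepsilon_2=1/2$ and small $\theta$, we have shown that $1-\CMD(\theta)$ is of order $\theta$, with a coefficient between $1.147$ and a large absolute constant.
It would also be useful to know how long the fades must be for these gains to appear, since the segment length in our construction grows exponentially in $1/\theta$.

\section{Appendix}

Both proofs use matrices whose columns are generated independently by throwing $D$ balls into $r$ bins and recording the parities of the bins.
The sum of $w$ columns is then the parity vector $W$ of $T=Dw$ balls.
We need the two estimates
\begin{align}
\Pr(|W|<T/2)&\le(16T/r)^{T/4},\label{eq:balls1}\\
\Pr(W=z)&\le2\Big(\frac{1+e^{-2T/r}}2\Big)^r\qquad\text{for every }z\in\F^r .\label{eq:balls2}
\end{align}

For~\eqref{eq:balls1}, we may assume $T\le r$.
If $J$ balls land in bins that are already occupied, then $|W|\ge T-2J$.
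Each ball does so with conditional probability at most $T/r$.
A union bound over sets of balls gives $\Pr(J>T/4)\le2^T(T/r)^{T/4}$.

For~\eqref{eq:balls2}, Fourier inversion and the symmetry $j\leftrightarrow r-j$ give
\[
\Pr(W=z)\le2^{-r}\sum_{j=0}^r\binom rj\Big|1-\frac{2j}r\Big|^T\le2^{1-r}\sum_{j=0}^r\binom rje^{-2jT/r}.
\]

\subsection{Proof of Lemma~\ref{lem:exp}}

Take $r=32Dk$.
By~\eqref{eq:balls1}, the probability that some $x$ with $1\le|x|\le k$ violates the conclusion is at most
\[
\sum_{w=1}^k\Big(\frac{en}w\Big)^w\Big(\frac w{2k}\Big)^{Dw/4}
\le\sum_{w=1}^k\Big(\frac{en}k\,2^{-D/4}\Big)^w
\le\sum_{w\ge1}\Big(\frac e6\Big)^w<1 .
\]

\subsection{Proof of Lemma~\ref{lem:erase}}

Let $r=\lceil(1+\delta)k\rceil$ and $\varphi(z)=1-\log(1+e^{-2z})$.
The function $\varphi$ is concave and increases from $0$ to $1$ on $[0,\infty)$.
Choose $a$ with $\varphi(a)>\max\{1/2,1/(1+\delta)\}$.
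Then choose $D\ge16$ with $D/(2a)>\log(256eD^2)$, and put $y_0=(16D)^{-2}$.
We first show that there is $\lambda=\lambda(\delta)>0$ such that, with probability tending to one,
\begin{equation}\label{eq:lower}
|Gx|\ge\lambda|x|\qquad\text{for all binary $x$ supported on }U .
\end{equation}
Write $w=|x|$ and $y=w/r$.

If $0<y\le y_0$, then $16Dy\le\sqrt y$.
By~\eqref{eq:balls1}, the probability that some $x$ of weight $w$ has $|Gx|<Dw/2$ is at most $(e/y)^wy^{Dw/8}\le(ew/r)^w$.
The sum of these bounds over $1\le w\le y_0r$ is $O(1/r)$.

For $y\ge y_0$, the number of vectors of weight $w$ on $U$ is at most $2^{r\psi(y)}$, where $\psi(y)=\min\{h(y),1/(1+\delta)\}$.
We claim that $\varphi(Dy)>\psi(y)$ on $[y_0,1]$.
If $Dy\ge a$, this follows from the choice of $a$.
Otherwise, concavity gives
\[
\varphi(Dy)\ge\frac{Dy}{2a}>y\log\frac e{y_0}\ge h(y).
\]
By compactness, $\varphi(Dy)-\psi(y)\ge\kappa$ on $[y_0,1]$ for some $\kappa>0$.
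Choose $\lambda\in(0,1/2)$ with $h(\lambda)<\kappa$.
There are at most $2^{rh(\lambda)}$ vectors of weight at most $\lambda r$ in $\F^r$.
By~\eqref{eq:balls2}, the probability that $|Gx|\le\lambda r$ for some $x$ with $y\ge y_0$ is at most $2r\,2^{-r(\kappa-h(\lambda))}$.
This proves~\eqref{eq:lower}.

Assume~\eqref{eq:lower} and put $\Lambda=D/\lambda$.
Any binary $x$ with $Gx=0$ satisfies
\[
\lambda|x_U|\le|Gx_U|=|Gx_{U^c}|\le D|x_{U^c}| .
\]
For symbols in $\F^t$, apply this inequality to $x_j=f(\sigma_j)$, where $f$ is a uniformly random linear functional on $\F^t$.
Each nonzero symbol is mapped to one with probability $1/2$.
Taking expectations over $f$ completes the proof.

\begin{thebibliography}{99}

\bibitem{HCP} F.~Hamidi-Sepehr, J.-F.~Chamberland, and H.~D.~Pfister, ``On the performance of short block codes over finite-state channels in the rare-transition regime,'' arXiv:1403.7232, 2014.

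\bibitem{Gilbert} E.~N.~Gilbert, ``Capacity of a burst-noise channel,'' \emph{Bell Syst. Tech. J.}, vol.~39, 1960.

\bibitem{Elliott} E.~O.~Elliott, ``Estimates of error rates for codes on burst-noise channels,'' \emph{Bell Syst. Tech. J.}, vol.~42, 1963.

\bibitem{CN} I.~Csisz\'ar and P.~Narayan, ``Channel capacity for a given decoding metric,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, 1995.

\bibitem{Survey} J.~Scarlett, A.~Guill\'en i F\`abregas, A.~Somekh-Baruch, and A.~Martinez, ``Information-theoretic foundations of mismatched decoding,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~17, 2020.

\bibitem{Lapidoth} A.~Lapidoth, ``Mismatched decoding and the multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.

\bibitem{Azar} G.~Azar and F.~Alajaji, ``On the equivalence between maximum likelihood and minimum distance decoding for binary contagion and queue-based channels with memory,'' \emph{IEEE Trans. Commun.}, vol.~63, 2015.

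\bibitem{Han} Y.~Han and A.~Guill\'en i F\`abregas, ``Mismatched decoding rates for the Gaussian Gilbert-Elliott channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2026.

\bibitem{IR} P.~Indyk and I.~Razenshteyn, ``On model-based RIP-1 matrices,'' arXiv:1304.3604, 2013.

\bibitem{RS} I.~Z.~Ruzsa and E.~Szemer\'edi, ``Triple systems with no six points carrying three triangles,'' \emph{Colloq. Math. Soc. J\'anos Bolyai}, vol.~18, 1978.

\bibitem{FHS} J.~Fox, H.~Huang, and B.~Sudakov, ``On graphs decomposable into induced matchings of linear sizes,'' arXiv:1512.07852, 2015.

\bibitem{KG} E.~Asadi Kangarshahi and A.~Guill\'en i F\`abregas, ``A single-letter upper bound to the mismatch capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

\bibitem{SB} A.~Somekh-Baruch, ``A single-letter upper bound on the mismatch capacity via multicast transmission,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.

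\bibitem{PR} R.~Pagh and F.~F.~Rodler, ``Cuckoo hashing,'' \emph{J. Algorithms}, vol.~51, 2004.

\bibitem{SS} M.~Sipser and D.~A.~Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.

\bibitem{Calkin} N.~J.~Calkin, ``Dependent sets of constant weight binary vectors,'' \emph{Combin. Probab. Comput.}, vol.~6, 1997.

\bibitem{Behrend} F.~A.~Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proc. Nat. Acad. Sci. USA}, vol.~32, 1946.

\bibitem{Reiger} S.~H.~Reiger, ``Codes for the correction of `clustered' errors,'' \emph{IRE Trans. Inf. Theory}, vol.~6, 1960.

\end{thebibliography}

\end{document}
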